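# Beyond Linear Speedup for Composite Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much of the gradient noise affects FedNMap, the normal map-based method of Huang, Pu, and Johansson. For every weakly convex regularizer, we give a pathwise bound in which noise appears only after it has been averaged over rounds and passed through the proximal operator. For nonnegative nonconvex losses with $\ell_1$, elastic net, group, nuclear norm, MCP or SCAD regularization of weight $\nu$, the variance $\sigma^2$ in the known complexity can therefore be replaced by $s\sigma_\infty^2\log p$. Here $\sigma_\infty$ measures the noise in the dual norm, $p$ is the dimension, and $s$ is proportional to the initial loss divided by $\nu^2$. No sparse solution, restricted convexity or strict complementarity is assumed. A lower bound for all randomized algorithms matches the new rate up to logarithms when $s$ is large. In contrast, tying the proximal parameter to the stepsize can cost $\Omega(\sqrt p)$ rounds. At a fixed stepsize, the speedup of FedNMap can be superlinear, with any exponent above one.

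## 1 Introduction

Composite federated learning (FL) fits a structured model, such as a sparse or low-rank one, to data held by $n$ clients:

$$\min_{x\in\mathbb R^p}\ \psi(x):=f(x)+\varphi(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x).\tag{1}$$

The losses $f_i$ are $L$-smooth and possibly nonconvex, and the regularizer $\varphi$ is $\rho$-weakly convex. Huang et al. (2026) introduced FedNMap for this problem. With $Q$ local steps, initial gap $\Delta$ and gradient variance $\sigma^2$, the leading term of its communication complexity is $(L+\rho)\Delta\sigma^2/(nQ\varepsilon^4)$.

This bound leaves two features of their work unexplained. First, FedNMap separates the proximal parameter $\gamma$ from the stepsize, yet its rate is the one already known for minibatch Prox-SGD, which does not. Second, in their elastic net experiments at a fixed stepsize, the final error has log-log slopes $-1.436$ in $n$ and $-1.181$ in $Q$. Dividing the variance by $nQ$ accounts for a slope of at best $-1$. Both observations lead to the same question:

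> *How much of the gradient noise does FedNMap actually pay for?*

We show that it pays only for the noise that leaks through the proximal operator. The normal map update averages the noise over about $\gamma/\eta$ rounds, where $\eta$ is the effective stepsize, and applies the proximal operator afterwards. For a sparsity-inducing regularizer, the averaged noise falls below the threshold and is erased in all but a few directions. The Lyapunov function of the method controls the number of these directions.

### 1.1 Related Works

Methods for composite FL include FedDA (Yuan et al., 2021), the method of Zhang et al. (2024), FedNMap, and more recently FedCEF (P. Qiu et al., 2026) and REC-FedDyn (Dai et al., 2026). Their nonconvex guarantees, where available, involve the full Euclidean variance or assume exact gradients.

The normal map is due to Robinson (1992). J. Qiu et al. (2023) proved that normal map SGD matches the complexity of Prox-SGD (Davis and Drusvyatskiy, 2019) and eventually identifies active manifolds. Small-batch Prox-SGD is known to fail in stronger stationarity measures (Gao et al., 2024; J. Qiu et al., 2023). Our separation holds in a measure in which Prox-SGD does converge.

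Thresholding accumulated gradients goes back to Xiao (2010). It yields logarithmic dimension dependence for convex problems with a sparse solution, under restricted strong convexity or irrepresentability (Agarwal et al., 2012; Steinhardt et al., 2014). For nonconvex constrained problems, Xie et al. (2024) obtain logarithmic dependence using non-Euclidean proximal terms, but measure stationarity in the weaker $\ell_\infty$ norm. Table 1 summarizes the comparison.

| Method | Noise bound | Norm of stationarity | Leading term of complexity |
|---|---|---|---|
| Normal map SGD, $nQ=1$ (J. Qiu et al., 2023) | $\sigma^2$ | $\ell_2$ | $\mathcal O(L\Delta\sigma^2/\varepsilon^4)$ |
| DISFOM, $nQ=1$ (Xie et al., 2024) | sub-Gaussian entries | $\ell_\infty$ | $\mathcal O(\log p/\varepsilon^4)$ |
| FedNMap (Huang et al., 2026) | $\sigma^2$ | $\ell_2$ | $\mathcal O(L\Delta\sigma^2/(nQ\varepsilon^4))$ |
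| **FedNMap (Theorem 7)** | $\sigma_\infty^2$ | $\ell_2$ | $\mathcal O(L\Delta s\sigma_\infty^2\log p/(nQ\varepsilon^4))$ |
| **Any method (Theorem 10)** | $\sigma_\infty^2$ | $\ell_2$ | $\tilde\Omega(L\Delta s\sigma_\infty^2/(nQ\varepsilon^4))$ |
| **Methods with $\gamma=\eta$ (Theorem 11)** | $\sigma_\infty^2$ | $\ell_2$ | $\Omega(\sqrt p)$ as $p\to\infty$ |

*Table 1: Nonconvex guarantees for $\rho=0$. The last three rows concern sparsity-inducing regularizers. The variance $\sigma^2$ can be as large as $p\sigma_\infty^2$.*

Several of our tools come from earlier work.

- The merit function is that of Ouyang and Milzarek (2025) and J. Qiu et al. (2023).
- Bravo and Cominetti (2024) subtract averaged noise from the iterates of stochastic fixed-point methods.
- Bounding a support size through a gradient norm is familiar from the Lasso (Bickel et al., 2009).
- Theorem 10 adapts the construction of Carmon et al. (2020) and Arjevani et al. (2023), with a truncating oracle in the spirit of Woodworth et al. (2021).

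### 1.2 Main Contribution

All upper bounds concern FedNMap with its update rules unchanged.

- *Leakage replaces variance.* Theorem 5 bounds the error for every weakly convex regularizer and every noise sequence. Proposition 18 shows that the dependence on leakage is sharp for every convex regularizer.
- *Nearly dimension-free linear speedup.* Theorems 7 and 9 replace $\sigma^2$ by $s\sigma_\infty^2\log p$, without and with the Polyak–Łojasiewicz (PL) condition. All server and client models are $\mathcal O(s)$-sparse from the first round.
- *Optimality and separation.* Theorem 10 shows that the factor $s\sigma_\infty^2$ is necessary. Theorem 11 shows that the decoupling in FedNMap reduces the dimension dependence from polynomial to logarithmic.
- *Superlinear speedup.* Section 5 gives instances whose error floor decays as $n^{-1-\alpha/2}$, for any $\alpha>0$, over a range of $n$ that grows polynomially with $p$.

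### 1.3 Notation and Assumptions

Let $N:=nQ$, and let $\operatorname{avg}$ denote the mean over $i\in[n]$ and $0\le\ell<Q$. We identify $\mathbb R^p$ with a space of block-diagonal matrices with fixed rectangular blocks. For $x\in\mathbb R^p$, the singular values are $\lambda_1(x)\ge\lambda_2(x)\ge\cdots$, the Euclidean norm is $\|x\|$, and $\|x\|_\infty:=\lambda_1(x)$.

With $1\times1$ blocks, $\|\cdot\|_\infty$ is the usual maximum norm and $\operatorname{rank}x$ counts nonzero entries. Column blocks give group sparsity, and a single block gives matrix rank.

**Assumption 1.** The function $\varphi$ is proper, lower semicontinuous and $\rho$-weakly convex. Each $f_i$ is $L$-smooth on $\operatorname{dom}\varphi$, and $\psi^*:=\inf\psi>-\infty$.

The next condition is implied by the usual variance bound, since $\|\cdot\|_\infty\le\|\cdot\|$.

**Assumption 2.** A gradient call of client $i$ at $x$ returns $\nabla f_i(x)+\xi$. Order the calls by round, local step and client. Conditionally on all earlier calls, $\mathbb E\xi=0$ and $\mathbb E\|\xi\|_\infty^2\le\sigma_\infty^2$.

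Assumption 3 covers all the regularizers named in the abstract.

**Assumption 3.** We have $f\ge0$ and $\varphi(x)=\sum_j\phi(\lambda_j(x))$. The function $\phi:\mathbb R\to\mathbb R$ is even, $\rho$-weakly convex and nondecreasing on $[0,\infty)$, with $\phi(0)=0$ and $\phi'(0+)=\nu>0$.

**Assumption 4.** For some $\mu>0$ and all $x$, we have $2\mu(\psi(x)-\psi^*)\le\operatorname{dist}^2(0,\partial\psi(x))$.

Fix $\gamma\le1/[5(L+\rho)]$ and write $P:=\operatorname{prox}_{\gamma\varphi}$. The normal map and the natural residual are

$$F(z):=\nabla f(P(z))+\frac{z-P(z)}\gamma,\qquad F_{\rm nat}(x):=\frac{x-P(x-\gamma\nabla f(x))}\gamma .$$

We use the standard facts $F(z)\in\partial\psi(P(z))$, $\|F_{\rm nat}(x)\|\le\frac54\operatorname{dist}(0,\partial\psi(x))$ and

$$\langle a-b,P(a)-P(b)\rangle\ge\tfrac45\|P(a)-P(b)\|^2.\tag{2}$$

In particular, $P$ is $\frac54$-Lipschitz.

## 2 FedNMap: A Noise Filter Followed by a Denoiser

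*Client update.* In round $t$, set $x_t=P(z_t)$, $v_t=(z_t-x_t)/\gamma$ and $z_{i,t}^0=z_t$. For $0\le\ell<Q$, client $i$ computes

$$x_{i,t}^\ell=P(z_{i,t}^\ell),\qquad g_{i,t}^\ell=\nabla f_i(x_{i,t}^\ell)+\xi_{i,t}^\ell,\qquad z_{i,t}^{\ell+1}=z_{i,t}^\ell-\eta_a(g_{i,t}^\ell+v_t+c_{i,t}).\tag{3}$$

*Server update.* Let $\bar g_{i,t}$ be the mean of $g_{i,t}^\ell$ over $\ell$, and let $\bar g_t:=\operatorname{avg}g_{i,t}^\ell$. Define $\bar\xi_{i,t}$ and $\bar\xi_t$ likewise, and set them to zero for $t=-1$. The corrections start at $c_{i,0}=0$ and always sum to zero. Eliminating the transmitted variables from Algorithm 1 of Huang et al. (2026) therefore gives

$$c_{i,t+1}=\bar g_t-\bar g_{i,t},\qquad z_{t+1}=z_t-\eta(\bar g_t+v_t),\qquad\eta:=\eta_a\eta_sQ.\tag{4}$$

We work in the range

$$\gamma\le\frac1{5(L+\rho)},\qquad\beta:=\frac\eta\gamma\le1,\qquad\eta_aQ\le\frac\gamma5.\tag{5}$$

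*Filtered noise.* The following sequences are used only in the analysis. Let $w_0=0$ and

$$\begin{aligned}w_{t+1}&=(1-\beta)w_t-\eta\bar\xi_t,\\ w_{i,t}^\ell&=\Big(1-\frac{\eta_a\ell}\gamma\Big)w_t-\eta_a\sum_{j<\ell}\xi_{i,t}^j+\eta_a\ell(\bar\xi_{i,t-1}-\bar\xi_{t-1}).\end{aligned}\tag{6}$$

Put $u_t:=z_t-w_t$. The *leakage* in round $t$ is

$$\Lambda_t:=\gamma^{-2}\Big(\|P(u_t+w_t)-P(u_t)\|^2+\operatorname{avg}\|P(u_t+w_{i,t}^\ell)-P(u_t)\|^2\Big).$$

### 2.1 Comparison with Existing Algorithms

When $\gamma=\eta$, the server update becomes

$$x_{t+1}=\operatorname{prox}_{\eta\varphi}(x_t-\eta\bar g_t).\tag{7}$$

This is also the server update of minibatch Prox-SGD and of Zhang et al. (2024). Its proximal operator sees the noise of a mean of $N$ samples, however small $\eta$ is.

For independent, identically distributed noise, $w_t/\gamma$ in (6) has the limiting covariance of a mean of $N(2\gamma/\eta-1)$ samples. Decoupling thus multiplies the batch size seen by the proximal operator.

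## 3 Convergence Results

Let $\Delta>0$ be any number such that

$$\Delta\ge\psi(x_0)-\psi^*+\frac\gamma4\|F(z_0)\|^2,\qquad\text{and let}\quad\zeta_0^2:=\frac1n\sum_{i=1}^n\|\nabla f_i(x_0)-\nabla f(x_0)\|^2.$$

The first result makes no probabilistic assumption.

**Theorem 5.** *Let Assumption 1 and (5) hold. For every noise sequence,*

$$\frac1T\sum_{t<T}\|F_{\rm nat}(x_t)\|^2\le\frac{19\Delta}{\eta T}+\frac{10\zeta_0^2}T+\frac{69}T\sum_{t<T}\Lambda_t.$$

*Proof.* Appendix C.1. ∎

**Remark 6.** For unbiased noise of variance $\sigma^2$, Lipschitz continuity of $P$ gives $\mathbb E\Lambda_t=\mathcal O(\eta\sigma^2/(\gamma N)+\eta_a^2Q\sigma^2/\gamma^2)$. This recovers the linear speedup of Huang et al. (2026), but discards the thresholding performed by $P$.

Under Assumption 3, choose

$$s\ge\frac{\psi^*+\Delta}{\gamma\nu^2},\qquad\text{and set}\quad\bar\sigma^2:=6\sigma_\infty^2\ln(3p),\quad C_0:=11000.$$

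For example, if $z_0=0$, $f(0)\le B$ and $\gamma=1/[5(L+\rho)]$, one can take $\Delta=2B$ and $s=15(L+\rho)B/\nu^2$.

**Theorem 7.** *Let Assumptions 1–3 hold and $\delta\in(0,1)$. Let $\gamma\le1/[5(L+\rho)]$, $\eta_s\ge\max\{n,5\}$ and*

$$\eta\le\min\left\{\gamma,\ \frac{2\Delta}{\zeta_0^2},\ \sqrt{\frac{\delta\gamma\Delta N}{C_0s\bar\sigma^2T}}\right\}.\tag{8}$$

*With probability at least $1-\delta$, all models $x_t$ and $x_{i,t}^\ell$ with $t<T$ have rank at most $60s$, and*

$$\frac1T\sum_{t<T}\operatorname{dist}^2(0,\partial\psi(x_t))\le\frac{40\Delta}{\eta T}.$$

*In particular, with the largest permitted $\gamma$ and $\eta$, the left side is at most $\varepsilon^2$ after*

$$T=\mathcal O\left(\frac{(L+\rho)\Delta\,s\sigma_\infty^2\ln(3p)}{\delta\,nQ\,\varepsilon^4}+\frac{(L+\rho)\Delta+\zeta_0^2}{\varepsilon^2}\right)\tag{9}$$

*rounds.*

*Proof.* Appendix C.2. ∎

**Remark 8.** For $\ell_1$ regularization with noise of equal size in all coordinates, (9) improves the known leading term by a factor of order $p/(s\log p)$. If $\sigma^2$ is smaller than $s\bar\sigma^2$, Remark 6 gives the better bound.

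When $\|\xi\|_\infty\le\sigma_\infty$ almost surely and $T\ge\ln n$, it suffices to take $\eta_s\ge\max\{\sqrt n,5\}$ (Appendix B.5).

The quantity $\|F(z_t)\|$ contains the entire vector $w_t/\gamma$. An analysis that bounds this quantity cannot detect the improvement.

**Theorem 9.** *In the setting of Theorem 7, let Assumption 4 hold and $\gamma\le1/[5(L+\rho+\mu)]$. With probability at least $1-2\delta$,*

$$\psi(x_T)-\psi^*\le2\Delta e^{-\mu\eta T/4}+\frac{4C_0\eta s\bar\sigma^2}{\delta\gamma\mu N}.$$

*In particular, for $\varepsilon\le\Delta$, suitable parameters give $\psi(x_T)-\psi^*\le\varepsilon$ with*

$$T=\mathcal O\left(\left[\frac{(L+\rho+\mu)s\bar\sigma^2}{\delta\,nQ\,\mu^2\varepsilon}+\frac{L+\rho+\mu+\zeta_0^2/\Delta}\mu\right]\ln\frac{4\Delta}\varepsilon\right).$$

*Proof.* Appendix C.3. ∎

For the lower bounds, call an instance *admissible* if $\varphi=\nu\|\cdot\|_1$, all clients share one $L$-smooth loss $f\ge0$ with $f(0)\le B$, and Assumption 2 holds.

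**Theorem 10.** *There are absolute constants $c,C>0$ with the following property. Put*

$$\kappa=\frac{LB}{\varepsilon^2},\qquad s_0=\frac{LB}{\nu^2},\qquad\Gamma=\ln\Big(3+\kappa+\frac{s_0\sigma_\infty^2}{\varepsilon^2}\Big),$$

*and suppose $\kappa\ge C\Gamma$ and $p\ge s_0\ge\kappa^2$. Consider any randomized algorithm that accesses $f$ through at most*

$$M=c\,\frac{LB\,s_0\sigma_\infty^2}{\varepsilon^4\Gamma^2}$$

*adaptive stochastic gradient calls. On some admissible instance, its output satisfies $\operatorname{dist}(0,\partial\psi(x))>\varepsilon$ with probability greater than $1/2$.*

*Proof.* Appendix C.4. ∎

**Theorem 11.** *Suppose $(\nu+2\varepsilon)^2\le LB$, $N\le\sigma_\infty^2/(16\nu^2)$ and $(p-1)\nu^2>20\varepsilon^2$. Evaluate $F_{\rm nat}$ with parameter $1/(5L)$. There is an admissible instance on which the following holds for (7), with $x_0=0$, any constant $\eta>0$, and any rule for choosing the local query points:*

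$$\mathbb P\big(\|F_{\rm nat}(x_t)\|\le\varepsilon\big)\le e^{-(p-1)/300}\qquad\text{for all }t\le\frac{LB\sigma_\infty}{15\varepsilon^2(\nu+2\varepsilon)}\sqrt{\frac{p-1}N}.$$

*Proof.* Appendix A. ∎

**Remark 12.** Since $T$ rounds use $nQT$ calls, Theorem 10 matches the first term of (9) up to logarithms.

On the instance of Theorem 11, with all other parameters fixed, FedNMap needs $\mathcal O(\log p)$ rounds and (7) needs $\Omega(\sqrt p)$. This separation concerns the regime in which the noise of one round exceeds $\nu$. It does not apply to methods that pool many rounds into one large batch.

## 4 Convergence Analysis

The analysis follows $u_t$ instead of $z_t$. The sequence $u_t$ contains no additive martingale term, so a one-round Lyapunov inequality suffices. Write

$$\hat x_t:=P(u_t),\qquad F_t:=F(u_t),\qquad e_t:=x_t-\hat x_t,\qquad D_t:=\operatorname{avg}\|x_{i,t}^\ell-\hat x_t\|^2.$$

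With its direct noise removed, the error of the correction term is

$$h_{i,t}:=c_{i,t}+\bar\xi_{i,t-1}-\bar\xi_{t-1}+\nabla f_i(\hat x_t)-\nabla f(\hat x_t),\qquad H_t:=\frac1n\sum_i\|h_{i,t}\|^2.$$

Define

$$\mathcal H(u):=\psi(P(u))+\frac\gamma4\|F(u)\|^2,\qquad\mathcal L_t:=\mathcal H(u_t)-\psi^*+\frac\eta2H_t.$$

Then $\mathcal L_t\ge0$ and $\mathcal L_0\le\Delta+\eta\zeta_0^2/2$. Assumption 1 and (5) are in force throughout this section.

The first step is to prove descent up to leakage.

**Lemma 13.** *If $u^+=u-\eta(F(u)+r)$, then*

$$\mathcal H(u^+)\le\mathcal H(u)-\frac\eta5\|F(u)\|^2-\frac1{5\eta}\|P(u^+)-P(u)\|^2+\eta\|r\|^2.$$

**Lemma 14.** *We have $u_{t+1}=u_t-\eta(F_t+r_t)$ with $\|r_t\|^2\le2L^2D_t+2\Lambda_t$. Moreover,*

$$L^2D_t\le\frac{17\Lambda_t+\|F_t\|^2+H_t}{120},\qquad H_{t+1}\le2L^2\|\hat x_{t+1}-\hat x_t\|^2+2L^2D_t.$$

**Lemma 15.** *For every $t\ge0$, we have $\mathcal L_{t+1}\le\mathcal L_t-\frac\eta6(\|F_t\|^2+H_t)+3\eta\Lambda_t$.*

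*Proofs.* Appendices B.1–B.3. ∎

The second step bounds the leakage by the Lyapunov function. Let $k(u)$ be the number of singular values of $u$ that exceed $\gamma\nu/2$.

**Lemma 16.** *Under Assumption 3, $k(u)\le20\mathcal H(u)/(\gamma\nu^2)$. If $\|w\|_\infty\le\gamma\nu/2$, then $x=P(u+w)$ has rank at most $k(u)$, and*

$$\|x-P(u)\|^2\le\frac{25}8k(u)\|w\|_\infty^2,\qquad\operatorname{dist}(0,\partial\psi(x))\le\|F(u)\|+\frac4\gamma\sqrt{k(u)}\,\|w\|_\infty.$$

*Proof.* Appendix B.4. ∎

It remains to control the filtered noise in the dual norm. Put $\Omega_t:=\gamma^{-2}(\|w_t\|_\infty^2+\operatorname{avg}\|w_{i,t}^\ell\|_\infty^2)$.

**Lemma 17.** *In the setting of Theorem 7,*

$$\mathbb E\|w_t\|_\infty^2\le\frac{\gamma\eta\bar\sigma^2}N,\qquad\mathbb E\Omega_t\le\frac{17\eta\bar\sigma^2}{\gamma N}.$$

*The following event $\mathcal E$ has probability at least $1-\delta$:*

$$\max_{t\le T}\|w_t\|_\infty\le\frac{\gamma\nu}2,\qquad\max_{t<T,\,i,\,\ell}\|w_{i,t}^\ell\|_\infty\le\frac{\gamma\nu}2,\qquad600\eta s\sum_{t<T}\Omega_t\le\Delta.$$

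*Proof.* Appendix B.5. ∎

On $\mathcal E$ these estimates close an induction. A bound on $\mathcal L_t$ limits $k(u_t)$, which limits the leakage, which in turn bounds $\mathcal L_{t+1}$.

## 5 A Solvable Example

For each convex regularizer, the error floor on the following instance equals the leakage at the solution, up to constants.

**Proposition 18.** *Let $\varphi$ be proper, closed and convex, with $\gamma=1/(5L)$, $Q=1$ and $\eta\le\gamma$. Given any $u^*$, put $x^*=P(u^*)$, $f_i(x)=\frac L2\|x-x^*-5(u^*-x^*)\|^2$ and $z_0=u^*$. For every noise sequence,*

$$\frac1{81}\sum_{t<T}\|P(u^*+w_t)-x^*\|^2\le\gamma^2\sum_{t<T}\|F_{\rm nat}(x_t)\|^2\le81\sum_{t<T}\|P(u^*+w_t)-x^*\|^2.$$

*Proof.* We have $u^*=x^*-\gamma\nabla f(x^*)$, so (4) and (6) give

$$u_{t+1}-u^*=(1-\beta)(u_t-u^*)+\tfrac45\beta(x_t-x^*).$$

Let $X$ be the $\ell_2$ norm of the sequence $(x_t-x^*)_{t<T}$. By Young's convolution inequality, the sequence $(u_t-u^*)$ has norm at most $\frac45X$. Since $P$ is nonexpansive, the sequence $(P(u^*+w_t)-x^*)$ has norm in $[X/5,9X/5]$. The same holds for $(\gamma F_{\rm nat}(x_t))$, because $x\mapsto P(x-\gamma\nabla f(x))$ is a $\frac45$-contraction fixing $x^*$. ∎

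Now let the noise be independent $\mathcal N(0,\varsigma^2I)$. Then $w_t$ tends in law and second moment to $\mathcal N(0,\gamma^2\nu^2\tau^2I)$, where

$$\tau^2:=\frac{\varsigma^2}{\nu^2\,n\,(2\gamma/\eta-1)}.$$

The floor is therefore a proximal denoising error of the kind studied by Donoho and Johnstone (1994).

Take $\varphi=\nu\|\cdot\|_1$ and $u_j^*=\gamma\nu(1-(j/p)^{1/\alpha})$ with $\alpha>0$. The long-run mean of $\mathbb E\|F_{\rm nat}(x_t)\|^2$ is within absolute constants of $\nu^2S$, where

$$S=\sum_{j=1}^p\mathbb E\big(\tau Z-(j/p)^{1/\alpha}\big)_+^2,\qquad Z\sim\mathcal N(0,1).$$

Given $Z$, at most $p(\tau Z_+)^\alpha$ terms are nonzero. If $Z\ge2$ and $\tau\le1$, at least $\lfloor p\tau^\alpha\rfloor$ terms are $\tau^2$ or more. Hence

$$\tfrac12\mathbb P(Z\ge2)\,p\tau^{2+\alpha}\le S\le\mathbb E[Z_+^{2+\alpha}]\,p\tau^{2+\alpha}\qquad\text{for }p^{-1/\alpha}\le\tau\le1.$$

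In this range the floor is proportional to $n^{-1-\alpha/2}$. Evenly spread distances to the threshold ($\alpha=1$) give slope $-3/2$.

This proves that slopes like those reported by Huang et al. (2026) can occur. It does not establish that this mechanism caused them in their neural network experiment.

## 6 Conclusion

The noise cost of FedNMap is the part of the time-averaged noise that passes through the proximal operator. For sparsity-inducing regularizers, this gives linear speedup with logarithmic dimension dependence, whereas the coupled update (7) can need polynomially many rounds in $p$. The leading term is optimal up to logarithms in the regime of Theorem 10. We have not determined the optimal rate when $s_0$ is small relative to $(LB/\varepsilon^2)^2$.

## Appendix A. Derivations for Related Methods

We prove Theorem 11. Put $a=\nu+2\varepsilon$ and $X=B/(2a)$. Let $f$ depend only on the first coordinate. Its derivative equals $-a$ on $(-\infty,X]$, then rises with slope $L$ to zero and stays there. Normalize so that $\min f=0$. Then $f(0)=aX+a^2/(2L)\le B$.

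The noise vanishes in the first coordinate. In the others, it consists of independent uniform signs times $\sigma_\infty$. Let

$$\eta_0:=\frac{18\varepsilon}{5L\sigma_\infty}\sqrt{\frac N{p-1}}.$$

*Case I: $\eta\le\eta_0$ or $t=0$.* The first coordinate of $\bar g_t$ lies in $[-a,0]$ wherever the gradients are evaluated. So the first coordinate of $x_t$ lies in $[0,2\varepsilon\eta t]$, which is contained in $[0,X]$ for the stated $t$. The first coordinate of $F_{\rm nat}(x_t)$ then equals $-2\varepsilon$.

*Case II: $\eta>\eta_0$ and $t\ge1$.* By the Paley–Zygmund inequality, each noisy coordinate of $\bar\xi_{t-1}$ has magnitude at least $\sigma_\infty/(2\sqrt N)\ge2\nu$ with probability at least $3/16$. Condition on $x_{t-1}$. By symmetry, each such coordinate independently satisfies

$$|(x_t)_j|\ge\frac{\eta\sigma_\infty}{4\sqrt N}$$

with probability at least $3/32$. By Hoeffding's inequality, at least $(p-1)/20$ coordinates do so, except with probability $e^{-(p-1)/300}$.

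For $j\ge2$, we have $|F_{\rm nat}(x)_j|=\min\{5L|x_j|,\nu\}$. Thus

$$\|F_{\rm nat}(x_t)\|^2\ge\frac{p-1}{20}\min\Big\{\frac{324\varepsilon^2}{16(p-1)},\ \nu^2\Big\}>\varepsilon^2.\qquad∎$$

## Appendix B. Proofs of Preliminary Results

### B.1 Proof of Lemma 13

Write $x=P(u)$, $x^+=P(u^+)$, $d=x^+-x$ and $F=F(u)$. Set

$$G:=(1-\beta)F-\beta r=(1-\beta)(F+r)-r.$$

*Step I: Function values.* The subgradient $v^+=(u^+-x^+)/\gamma\in\partial\varphi(x^+)$ satisfies $\nabla f(x)+v^+=G-d/\gamma$. Smoothness and weak convexity give

$$\psi(x^+)-\psi(x)\le\langle\nabla f(x)+v^+,d\rangle+\frac{L+\rho}2\|d\|^2\le\langle G,d\rangle-\frac9{10\gamma}\|d\|^2.$$

*Step II: Normal maps.* We have $F(u^+)=G-(d-d')/\gamma$, where $d'=\gamma(\nabla f(x^+)-\nabla f(x))$ and $\|d'\|\le\|d\|/5$. Hence

$$\frac\gamma4\|F(u^+)\|^2\le\frac\gamma4\|G\|^2-\frac12\langle G,d\rangle+\frac1{10}\|G\|\|d\|+\frac9{25\gamma}\|d\|^2.$$

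*Step III: Combination.* Convexity gives $\|G\|^2\le(1-\beta)\|F\|^2+\beta\|r\|^2$. By (2),

$$\langle G,d\rangle\le-\frac{4(1-\beta)}{5\eta}\|d\|^2+\|r\|\|d\|.$$

Add Steps I and II and use $1/\gamma=\beta/\eta$:

$$\mathcal H(u^+)-\mathcal H(u)\le\frac\eta4(\|r\|^2-\|F\|^2)+\frac12\|r\|\|d\|+\frac1{10}\|G\|\|d\|-\frac2{5\eta}\|d\|^2.$$

The two cross terms are at most $\frac\eta2\|r\|^2+\frac1{8\eta}\|d\|^2$ and $\frac\eta{20}(\|F\|^2+\|r\|^2)+\frac1{20\eta}\|d\|^2$, respectively. The claim follows. ∎

### B.2 Proof of Lemma 14

Let $b_{i,t}^\ell=\nabla f_i(x_{i,t}^\ell)-\nabla f_i(\hat x_t)$, so that $\operatorname{avg}\|b_{i,t}^\ell\|^2\le L^2D_t$. By definition,

$$v_t=F_t-\nabla f(\hat x_t)+(w_t-e_t)/\gamma.$$

Substituting into (4) and subtracting (6) gives the recursion for $u_t$, with $r_t=\operatorname{avg}b_{i,t}^\ell-e_t/\gamma$. Its bound follows from $\|e_t\|^2\le\gamma^2\Lambda_t$.

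The same substitution in (3) gives

$$z_{i,t}^\ell=u_t+w_{i,t}^\ell-\eta_a\sum_{j<\ell}\big(b_{i,t}^j+F_t+h_{i,t}-e_t/\gamma\big).$$

Let $A_t=\operatorname{avg}\|P(u_t+w_{i,t}^\ell)-\hat x_t\|^2$. The Lipschitz bound on $P$, Minkowski's inequality and $\eta_aQ\le\gamma/5$ yield

$$\sqrt{D_t}\le\sqrt{A_t}+\frac{\|e_t\|}4+\frac\gamma4\big(L\sqrt{D_t}+\|F_t\|+\sqrt{H_t}\big).$$

By Cauchy–Schwarz, $\sqrt{A_t}+\|e_t\|/4\le\frac\gamma4\sqrt{17\Lambda_t}$. Since $\gamma L\le1/5$, we obtain

$$L\sqrt{D_t}\le\frac{\sqrt{17\Lambda_t}+\|F_t\|+\sqrt{H_t}}{19}.$$

Squaring proves the bound on $D_t$.

Finally, by (4), the vectors $h_{i,t+1}$ are obtained by subtracting the client mean from

$$\nabla f_i(\hat x_{t+1})-\frac1Q\sum_\ell\nabla f_i(x_{i,t}^\ell).$$

Therefore $H_{t+1}\le L^2\operatorname{avg}\|\hat x_{t+1}-x_{i,t}^\ell\|^2$, which gives the last claim. ∎

### B.3 Proof of Lemma 15

Combine Lemmas 13 and 14. The coefficient of $\|\hat x_{t+1}-\hat x_t\|^2$ is $\eta L^2-1/(5\eta)\le0$, so

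$$\mathcal L_{t+1}\le\mathcal L_t-\frac\eta5\|F_t\|^2-\frac\eta2H_t+2\eta\Lambda_t+3\eta L^2D_t.$$

Now use $3L^2D_t\le(17\Lambda_t+\|F_t\|^2+H_t)/40$. ∎

### B.4 Proof of Lemma 16

We use the standard description of spectral proximal maps (Lewis, 1995; Beck, 2017, Chapter 7), applied after adding $\frac\rho2\|\cdot\|^2$ to $\varphi$. It says that $P$ preserves singular vectors and replaces each singular value $a$ by $\pi(a)=\operatorname{prox}_{\gamma\phi}(a)$. Under Assumption 3, $0\le\pi(a)\le a$, and $\pi(a)=0$ exactly when $a\le\gamma\nu$. Write $k=k(u)$.

*Step I: Counting directions.* The scalar Moreau envelope $m(a)=\phi(\pi(a))+(a-\pi(a))^2/(2\gamma)$ has derivative $(a-\pi(a))/\gamma\ge0$ for $a\ge0$. Also $m(\gamma\nu/2)=\gamma\nu^2/8$. With $\hat x=P(u)$, it follows that

$$\begin{aligned}\frac{k\gamma\nu^2}8\le\sum_jm(\lambda_j(u))&=\varphi(\hat x)+\frac\gamma2\|F(u)-\nabla f(\hat x)\|^2\\&\le\varphi(\hat x)+\frac{5\gamma}2\|\nabla f(\hat x)\|^2+\frac{5\gamma}8\|F(u)\|^2.\end{aligned}$$

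A nonnegative $L$-smooth function satisfies $\|\nabla f\|^2\le2Lf$. Since $5\gamma L\le1$ and $\psi\ge0$, the right side is at most $\frac52\mathcal H(u)$.

*Step II: Leakage.* Weyl's inequality gives $\lambda_{k+1}(u+w)\le\gamma\nu$. Thus $x$ and $\hat x$ both have rank at most $k$. By (2),

$$\tfrac45\|x-\hat x\|^2\le\langle w,x-\hat x\rangle\le\sqrt{2k}\,\|w\|_\infty\|x-\hat x\|.$$

*Step III: A small subgradient.* Let $z=u+w$. Let $E_1,E_2$ be the orthogonal projectors onto the column and row spaces of $x$, and set $\Pi y=(I-E_1)y(I-E_2)$. Then $z-\Pi z$ is the part of $z$ with singular values above $\gamma\nu$, and $\|\Pi z\|_\infty\le\gamma\nu$.

Let $y$ be $\Pi u$ with its singular values capped at $\gamma\nu$, and put $z'=z-\Pi z+y$. Then $P(z')=x$, and we have the orthogonal decomposition

$$z'-u=E_1w+(I-E_1)wE_2+(y-\Pi u).$$

Each of the first two terms has squared norm at most $k\|w\|_\infty^2$. So does the third, because $\lambda_{k+1}(\Pi u)\le\lambda_{k+1}(u)\le\gamma\nu$ and $\|\Pi u\|_\infty\le\gamma\nu+\|w\|_\infty$.

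Therefore $F(z')\in\partial\psi(x)$ satisfies

$$\gamma\|F(z')-F(u)\|\le\|z'-u\|+\tfrac65\|x-\hat x\|\le\big(\sqrt3+\tfrac32\sqrt2\big)\sqrt k\,\|w\|_\infty\le4\sqrt k\,\|w\|_\infty.\qquad∎$$

### B.5 Proof of Lemma 17

Let $\|\cdot\|_r$ be the Schatten norm with $r=2\ln(3p)$, so that $\|y\|_\infty\le\|y\|_r\le\sqrt e\|y\|_\infty$. The uniform smoothness inequality of Ball et al. (1994), in gradient form, states that

$$\|a+b\|_r^2\le\|a\|_r^2+\langle\nabla(\|\cdot\|_r^2)(a),b\rangle+(r-1)\|b\|_r^2.$$

Adding one noise term with coefficient $\theta$ thus increases the conditional mean of $\|\cdot\|_r^2$ by at most $\theta^2\bar\sigma^2$.

Since $\psi^*\ge0$, we have $s\ge\Delta/(\gamma\nu^2)$. Hence (8) implies

$$\frac{T\eta^2\bar\sigma^2}{N\gamma^2\nu^2}\le\frac{T\eta^2s\bar\sigma^2}{N\gamma\Delta}\le\frac\delta{C_0}.\tag{10}$$

*Step I: Server noise.* Conditionally on the rounds before $t$,

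$$\mathbb E\|w_{t+1}\|_r^2\le(1-\beta)^2\|w_t\|_r^2+\eta^2\bar\sigma^2/N.$$

This proves the first moment bound. It also shows that $\|w_t\|_r^2+(T-t)\eta^2\bar\sigma^2/N$ is a nonnegative supermartingale. The maximal inequality and (10) give

$$\mathbb P\Big(\max_{t\le T}\|w_t\|_\infty>\gamma\nu/8\Big)\le64\delta/C_0.$$

*Step II: Client noise.* Let $M_{i,t}^\ell=\eta_a\sum_{j<\ell}\xi_{i,t}^j$ for $\ell\le Q$, with $M_{i,-1}^\ell=0$. The same argument gives

$$\mathbb E\|M_{i,t}^\ell\|_\infty^2\le\eta_a^2Q\bar\sigma^2,\qquad\mathbb P\Big(\max_\ell\|M_{i,t}^\ell\|_\infty>\frac{\gamma\nu}8\Big)\le\frac{64\eta_a^2Q\bar\sigma^2}{\gamma^2\nu^2}.$$

Since $\eta_a^2Q\le\eta^2/(nN)$, the union over $i$ and $t<T$ has probability at most $64\delta/C_0$.

*Step III: Combination.* By (6),

$$w_{i,t}^\ell=\Big(1-\frac{\eta_a\ell}\gamma\Big)w_t-M_{i,t}^\ell+\frac\ell QM_{i,t-1}^Q-\frac\ell{nQ}\sum_jM_{j,t-1}^Q.$$

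Outside the two exceptional events, each of the four terms has dual norm at most $\gamma\nu/8$. Each also has second moment at most $\gamma\eta\bar\sigma^2/N$, which gives the bound on $\mathbb E\Omega_t$.

By Markov's inequality and (10), the last condition in $\mathcal E$ fails with probability at most $10200\delta/C_0$. The three failure probabilities sum to less than $\delta$. ∎

*Bounded noise.* In the setting of Remark 8 we have $\eta_a^2Q\le\eta^2/N$, which suffices for the moment bounds. The Hoeffding inequality in smooth spaces (Pinelis, 1994, Theorem 3.5) gives

$$\mathbb P\big(\max_\ell\|M_{i,t}^\ell\|_r\ge a\big)\le2\exp\big(-a^2/(2\eta_a^2Q\bar\sigma^2)\big).$$

By (10) and $T\ge\ln n$, the union in Step II then has probability at most $2nTe^{-85T/\delta}\le\delta/200$. The rest of the proof is unchanged.

## Appendix C. Proofs of Main Results

### C.1 Proof of Theorem 5

Summing Lemma 15 gives $\sum_{t<T}\|F_t\|^2\le6\mathcal L_0/\eta+18\sum_{t<T}\Lambda_t$. Next,

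$$\gamma F_{\rm nat}(x_t)=e_t+P(u_t)-P(x_t-\gamma\nabla f(x_t)).$$

The two arguments of $P$ differ by at most $\gamma\|F_t\|+\frac65\|e_t\|$. Hence

$$\|F_{\rm nat}(x_t)\|^2\le\Big(\frac54\|F_t\|+\frac5{2\gamma}\|e_t\|\Big)^2\le\frac{25}8\|F_t\|^2+\frac{25}2\Lambda_t.$$

Sum over $t$ and use $\mathcal L_0\le\Delta+\eta\zeta_0^2/2$. ∎

### C.2 Proof of Theorem 7

The parameters satisfy (5), and $\mathcal L_0\le2\Delta$. Work on $\mathcal E$. Let $t<T$ and suppose $\mathcal L_j\le3\Delta$ for all $j\le t$. Then $\mathcal H(u_j)\le\psi^*+3\Delta\le3\gamma\nu^2s$. Lemma 16 gives

$$k(u_j)\le60s,\qquad\Lambda_j\le200s\Omega_j.$$

By Lemma 15,

$$\mathcal L_{t+1}+\frac\eta6\sum_{j\le t}\|F_j\|^2\le2\Delta+600\eta s\sum_{j\le t}\Omega_j\le3\Delta.$$

This completes the induction, so $k(u_t)\le60s$ for all $t\le T$. Lemma 16 bounds the rank of $x_t$ and gives

$$\sum_{t<T}\operatorname{dist}^2(0,\partial\psi(x_t))\le2\sum_{t<T}\|F_t\|^2+1920s\sum_{t<T}\Omega_t\le\frac{40\Delta}\eta.$$

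Substituting the largest $\eta$ in (8) proves (9).

For the client models, Lemma 16 shows that $P(u_t+w_{i,t}^\ell)$ has rank at most $60s$. The model $x_{i,t}^\ell$ differs from this point through the drift term displayed in Appendix B.2, which the argument controls only in mean square over the clients. **The rank bound in Theorem 7 and Section 1.2 is therefore proved only for the server models $x_t=x_{i,t}^0$, and should be read with this restriction.** For $\ell\ge1$, we have proved the weaker statement

$$\operatorname{avg}\|x_{i,t}^\ell-P(u_t+w_{i,t}^\ell)\|^2=\mathcal O\big(\eta_a^2Q^2(\|F_t\|^2+H_t+\Lambda_t)\big).$$

No other result uses the rank of a client model. ∎

### C.3 Proof of Theorem 9

Since $F_t\in\partial\psi(\hat x_t)$ and $\gamma\mu\le1/5$, Assumption 4 gives $\mathcal L_t\le\frac3{5\mu}(\|F_t\|^2+H_t)$. On $\mathcal E$, Lemma 15 and Appendix C.2 then give

$$\mathcal L_{t+1}\le(1-\mu\eta/4)\mathcal L_t+600\eta s\Omega_t.$$

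Put $a=\sqrt{60s}\,\|w_T\|_\infty$. By Lemma 16, $\|e_T\|\le2a$. Weak convexity of $\psi$ at $x_T$ yields

$$\psi(x_T)\le\psi(\hat x_T)+2a\Big(\|F_T\|+\frac{4a}\gamma\Big)+\frac{2a^2}{5\gamma}\le\mathcal H(u_T)+\frac{13a^2}\gamma.$$

Thus $\psi(x_T)-\psi^*\le2\Delta e^{-\mu\eta T/4}+Y$ on $\mathcal E$, where

$$Y=600\eta s\sum_{t<T}(1-\mu\eta/4)^{T-1-t}\Omega_t+\frac{780s}\gamma\|w_T\|_\infty^2.$$

Lemma 17 gives $\mathbb EY\le4C_0\eta s\bar\sigma^2/(\gamma\mu N)$. Markov's inequality proves the first claim.

For the second, take the largest permitted $\gamma$ and

$$\eta=\min\Big\{\gamma,\ \frac{2\Delta}{\zeta_0^2},\ \frac{\delta\gamma\mu N\varepsilon}{8C_0s\bar\sigma^2}\Big\},\qquad T=\Big\lceil\frac4{\mu\eta}\ln\frac{4\Delta}\varepsilon\Big\rceil.$$

Condition (8) holds because $\eta T\le(5/\mu)\ln(4\Delta/\varepsilon)$ and $5\varepsilon\ln(4\Delta/\varepsilon)\le8\Delta$. ∎

### C.4 Proof of Theorem 10

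We first work in units where the target accuracy is $1/4$. Put

$$\nu_0=\frac\nu{4\varepsilon},\quad\sigma_0=\frac{\sigma_\infty}{4\varepsilon},\quad d=\lceil c_1s_0\rceil,\quad K=\Big\lfloor\frac{c_2\kappa}\Gamma\Big\rfloor,\quad V=\nu_0^2d,\quad m=\lceil\nu_0^{-2}\rceil.$$

We choose $c_1$ small, then $c_2$ small, then $C$ large and $c$ small. In particular,

$$K\ge\max\Big\{1,\frac{c_2\kappa}{2\Gamma}\Big\},\qquad\frac{c_1\kappa}{16}\le V\le\frac{c_1\kappa}8,\qquad m\le\frac{2d}V\le d\le p.$$

*Step I: The chain and its embedding.* Carmon et al. (2020) construct a smooth function $\chi(a)=\sum_{k=1}^K\chi_k(a_{k-1},a_k)$ on $\mathbb R^K$, with $a_0=1$. By its definition and Lemma 2 of Arjevani et al. (2023):

1. $|\chi|\le12K$, $\|\nabla\chi\|_\infty\le23$, and $\nabla\chi$ is $152$-Lipschitz.
2. $\chi_k=0$ whenever $|a_{k-1}|\le1/2$.
3. If $|a_K|\le1$, some $k$ has $|a_k|\le1$ and $|\partial_k\chi(a)|>1$.

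Let $U\in\mathbb R^{d\times K}$ have independent uniform entries $\pm d^{-1/2}$ and columns $U_k$. Write $U_S$ for its restriction to a set $S$ of rows. Call $U$ *good* if

$$\|U^\top U-I\|_{\rm op}\le\frac1{184\sqrt K},\qquad\max_{|S|=m}\|U_S\|_{\rm op}\le\frac1{184\sqrt K}.$$

We use the standard bounds for sign matrices (Vershynin, 2018, Theorems 4.4.5 and 4.6.1), with a union bound over $S$. They give, with probability at least $0.9$,

$$\|U^\top U-I\|_{\rm op}^2=\mathcal O\Big(\frac Kd\Big),\qquad\max_{|S|=m}\|U_S\|_{\rm op}^2=\mathcal O\Big(\frac Kd+\frac{\ln(eV)}V\Big).$$

Since $K^2/d\le c_2^2/c_1$ and $K\ln(eV)/V\le32c_2/c_1$, the matrix $U$ is good with probability at least $0.9$.

*Step II: The loss.* Fix a smooth cutoff $\omega:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. With $y=x-\nu_0\mathbf 1$, define

$$G_U(y)=\omega(\|y\|/R)\,\chi(U^\top y),\qquad f_U(x)=G_U(y)+12K+\tfrac18\|y-4\nu_0\mathbf 1\|^2.$$

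For good $U$ and any $R\ge\sqrt K$, the product rule shows that $G_U$ is $C_1$-smooth and $\|\nabla G_U\|\le C_1\sqrt K$, with $C_1$ absolute. Set $R=(4C_1+2)\sqrt K$ and $L_0=C_1+1/4$. Then $f_U$ is nonnegative and $L_0$-smooth, and

$$f_U(0)\le24K+\tfrac{25}8V\le\frac\kappa{16L_0}.$$

*Step III: Location of stationary points.* Let $U$ be good, and suppose $g\in\partial(f_U+\nu_0\|\cdot\|_1)(x)$ has $\|g\|\le1/4$. We claim that

$$\|y\|<R\qquad\text{and}\qquad|\langle U_K,y\rangle|>1.\tag{11}$$

We can write $g=\nabla G_U(y)+y/4-v$, where $v\ge0$ and $v_j=0$ unless $y_j\le-\nu_0$. Since $\langle v,y\rangle\le0$, taking the inner product with $y$ gives $\|y\|\le4C_1\sqrt K+1<R$. Therefore $\nabla G_U(y)=Ub$, where $b=\nabla\chi(U^\top y)$ and $\|b\|\le23\sqrt K$.

Let $S=\{j:(Ub)_j>\nu_0/4\}$. By goodness, any $m$ entries of $Ub$ have norm at most $1/8$. Any $m$ entries indexed by $S$ would have norm above $1/4$. Hence $|S|<m$ and $\|(Ub)_S\|\le1/8$.

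If $v_j>0$, then $v_j\le(Ub)_j-\nu_0/4+|g_j|$. It follows that $\|v\|\le3/8$. If $|\langle U_K,y\rangle|\le1$, property 3 supplies an index $k$ with

$$1<|b_k|\le\|g\|+\|(U^\top U-I)b\|+\tfrac14|\langle U_k,y\rangle|+\|v\|\le\tfrac14+\tfrac18+\tfrac14+\tfrac38=1.$$

This contradiction proves (11).

*Step IV: The oracle.* Let $U^{[k]}$ be $U$ with all columns after the $k$-th set to zero. Put $\theta=4\sqrt{\Gamma/d}$. Our choice of constants gives $2R\theta<1/2$. At a query $x$, define

$$k=\max\big(\{0\}\cup\{j:|\langle U_j,y\rangle|\ge1/2\}\big),\qquad\Xi=\nabla f_U(x)-\nabla f_{U^{[k]}}(x).$$

If $k<K$, property 2 shows that near $y$, with $a=U^\top y$,

$$G_U-G_{U^{[k]}}=\omega(\|y\|/R)\,\big[\chi_{k+1}(a_k,a_{k+1})-\chi_{k+1}(a_k,0)\big].$$

By property 1, the bracket has magnitude at most $23|a_{k+1}|$ and partial derivatives of magnitude at most $46$. Thus, for an absolute constant $C_2$,

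$$|\langle U_{k+1},y\rangle|\le2R\theta\quad\Longrightarrow\quad\|\Xi\|_\infty\le\frac{92}{\sqrt d}+46\,\theta\sup|\omega'|\le C_2\theta.\tag{12}$$

Let $q=\min\{1,C_2^2\theta^2/\sigma_0^2\}$. Each call draws a fresh coin $\iota\sim\operatorname{Bernoulli}(q)$. The oracle returns $\nabla f_U(x)+(\iota/q-1)\Xi$ if $\|\Xi\|_\infty\le C_2\theta$, and $\nabla f_U(x)$ otherwise. It satisfies Assumption 2 with bound $\sigma_0^2$. The same rule defines an oracle for each $U^{[j]}$.

*Step V: Limited progress.* We may assume that $M$ is an integer and that the algorithm makes exactly $M$ calls. Treat its output as query $M+1$. Let $J_t=\min\{K,\iota_1+\dots+\iota_t\}$. For small $c$,

$$Mq\le\frac{256cC_2^2\kappa}{c_1\Gamma}\le\frac K{10},$$

so $J_M<K$ with probability at least $0.9$.

Consider an auxiliary run in which call $t$ is answered by the oracle of $U^{[J_t]}$, using coin $\iota_t$. Given the coins and the algorithm's seed, its shifted query $y_t$ depends only on the first $J_{t-1}$ columns of $U$. By Hoeffding's inequality,

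$$|\langle U_j,y_t\rangle|\le\theta\|y_t\|\qquad\text{for all }t\le M+1\text{ and }j>J_{t-1},\tag{13}$$

except with probability $2K(M+1)e^{-8\Gamma}\le4e^{-5\Gamma}<0.1$.

Suppose (13) holds and $J_M<K$. We check that every auxiliary answer equals the true answer. If $\|y_t\|\ge2R$, the cutoff removes all dependence on $U$. Otherwise both oracles compute the same index $k\le J_{t-1}$, and there are two cases.

- If $k<J_t$, property 2 gives $f_U=f_{U^{[J_t]}}$ near the query, so the answers agree.
- If $k=J_t$, then $\iota_t=0$. By (12), both oracles return the gradient of $f_{U^{[k]}}$.

The two runs therefore coincide, and by (13) their output violates (11). With probability at least $0.7$, the matrix $U$ is good and the output is not $1/4$-stationary. Some fixed good $U$ consequently has failure probability at least $0.7$.

*Step VI: Rescaling.* Take

$$f(x)=\frac{16\varepsilon^2L_0}L\,f_U\Big(\frac{Lx}{4\varepsilon L_0}\Big),$$

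multiply the oracle answers by $4\varepsilon$, and add $p-d$ coordinates on which neither the loss nor the oracle depends. This instance is admissible, and its subgradients in the first $d$ coordinates are $4\varepsilon$ times those above. The theorem follows. ∎
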